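# Recovering edges from few coefficients: minimax rates under linear data reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candès and Donoho showed that an image which is $C^2$ apart from one star-shaped $C^2$ edge can be recovered from Radon data in white noise of level $\varepsilon$ with mean squared error $\varepsilon^{4/5}$, up to a logarithm. Their estimator reads a fixed list of coefficients of the data. They bound the length of the list by $O(\varepsilon^{-2})$ and indicate that about $\varepsilon^{-8/5}$ would do. We determine how short the list can be.

For the same class of images, the minimax risk among all procedures based on $N$ linear functionals chosen in advance is, up to constant factors,
$$N^{-2}+(\varepsilon^2/N)^{2/7}+\varepsilon^{4/5}\log^{-2/5}\big(2+\min\{N\varepsilon^{4/5},\varepsilon^{-4/5}\}\big).$$
Hence order $\varepsilon^{-4/5}$ functionals are necessary and sufficient for risk $O(\varepsilon^{4/5})$, and the lowest Fourier coefficients are an optimal choice. If the data may be consulted twice, the number falls to $\varepsilon^{-2/5}$. Further passes do not lower it.

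We obtain the one-pass law for every operator that smooths by exactly $\alpha\ge0$ derivatives. The number of functionals needed to retain the full-data rate is the inverse square of that rate for $\alpha<1/2$, and its inverse for $\alpha>1/2$. The estimators use exhaustive search, and we make no claim of computational efficiency.

*Key words and phrases.* Radon transform, deconvolution, edge, minimax estimation, sketching, noise folding, adaptive measurement.

## 1. Introduction

Most methods for linear inverse problems begin by reducing the data to finitely many linear coefficients: singular coefficients, bin averages, or coefficients in a frame. The length of this list determines how much must be stored or transmitted.

For objects with edges, the list appears to be long. The curvelet estimator of Candès and Donoho [2] retains few coefficients after thresholding, but it must inspect many, because the position of the edge is unknown. Theorem 5(iii) of [2] bounds the number inspected by $C\varepsilon^{-2}$, and Section A.4 there remarks that the exponent can be brought close to $8/5$. Yet an image in their class is described, to the accuracy in question, by $O(\varepsilon^{-2/5})$ bits. This article locates the true requirement between these figures.

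**1.1. *The model.*** Let $Q_0=[0,1]^2$ and fix $A>0$. As in [2], the class $\mathcal E=\mathcal E^2(A)$ consists of the functions
$$f=f_1+f_2\mathbb 1_B .$$
Here $f_1,f_2$ are $C^2$, are supported in the interior of $Q_0$, and have all derivatives of order $0,1,2$ bounded by $A$. The set
$$B=\{b+te^{i\theta}:0\le t\le\rho(\theta)\}\subset[\tfrac1{10},\tfrac9{10}]^2$$
has a periodic radius function with $\frac1{10}\le\rho\le\frac12$ and with $\rho'$ Lipschitz of constant $A$. We call $\partial B$ the edge of $f$.

Let $K$ be a linear operator from $L^2(Q_0)$ to a real Hilbert space $\mathcal H$ with inner product $[\cdot,\cdot]$. We assume throughout that, for some $\alpha\ge0$,
$$\|Kh\|\asymp\|h\|_{H^{-\alpha}(\mathbf R^2)},\qquad h\in L^2(Q_0).\tag{1.1}$$
The Radon transform satisfies (1.1) with $\alpha=1/2$ [14, Theorem II.5.1]. Convolution with the Bessel potential of order $\alpha$ satisfies it by definition. The data are
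$$Y(u)=[Kf,u]+\varepsilon W(u),\qquad u\in\mathcal H,$$
where $W$ is Gaussian white noise on $\mathcal H$ and $0<\varepsilon\le1$.

**1.2. *Counting coefficients.*** A *one-pass* procedure of size $N$ chooses $u_1,\dots,u_N\in\mathcal H$ in advance and returns an arbitrary measurable function of $Y(u_1),\dots,Y(u_N)$. A *$p$-pass* procedure evaluates at most $N$ functionals in $p$ batches, and each batch may depend on the earlier values. Every pass sees the same realization of the noise. Independent randomization is allowed. Put
$$\mathcal M_p(\varepsilon,N)=\inf\ \sup_{f\in\mathcal E}E\|\hat f-f\|_2^2,$$
where the infimum is over $p$-pass procedures of size $N$. We write $\mathcal M(\varepsilon)=\mathcal M_1(\varepsilon,\infty)$ for the minimax risk with all the data.

**1.3. *Results.*** Set $\Lambda=\log(2+\min\{N\varepsilon^{4/5},\varepsilon^{-4/5}\})$ and
$$s_\alpha(\varepsilon,N)=\begin{cases}\varepsilon^{4/5}N^{-(1-2\alpha)/5}+\varepsilon^{4/(3+4\alpha)},&0\le\alpha<1/2,\\ \varepsilon^{4/5}\Lambda^{-2/5},&\alpha=1/2,\\ \varepsilon^{2/(2+\alpha)},&\alpha>1/2.\end{cases}$$
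Our main result is the following. *Under (1.1), for all $0<\varepsilon\le1$ and $1\le N\le\infty$,*
$$\mathcal M_1(\varepsilon,N)\asymp N^{-2}+(\varepsilon^2/N)^{1/(3+\alpha)}+s_\alpha(\varepsilon,N).\tag{1.2}$$
*For every $p\ge2$,*
$$c\big(N^{-2}+\mathcal M(\varepsilon)\big)\le\mathcal M_p(\varepsilon,N)\le C\big(N^{-2}+\varepsilon^{2/(2+\alpha)}\big).\tag{1.3}$$
*The constants depend only on $A$, $\alpha$ and the constants in (1.1).*

For the Radon transform, the order of $N$ that is necessary and sufficient for risk $O(\varepsilon^{4/5})$ is as follows.

| Constraint on the procedure | Order of $N$ |
|---|---|
| Output lies in a fixed space of dimension $N$ | $\varepsilon^{-8/5}$ |
| $N$ functionals, one pass | $\varepsilon^{-4/5}$ |
| $N$ functionals, two or more passes | $\varepsilon^{-2/5}$ |

The first line is essentially a known width estimate (Section 6.4). It shows that the exponent $8/5$ cannot be improved by an estimator that synthesizes from the same frame elements it inspects. The other two lines follow from (1.2) and (1.3).

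The second line is attained with the noisy Fourier coefficients of $f$ at frequencies up to $\varepsilon^{-2/5}$. The curvelet estimator uses frequencies up to $\varepsilon^{-4/5}$. Thus sinusoids represent edges badly, but no system of $o(\varepsilon^{-4/5})$ fixed functionals can replace them as a summary of the data.

As a by-product, the case $N=\infty$ gives $\mathcal M(\varepsilon)\asymp\varepsilon^{4/5}(\log\varepsilon^{-1})^{-2/5}$ as $\varepsilon\to0$ for Radon data. So the lower bound in Theorem 7 of [2] is sharp. For any fixed $\eta>0$, this rate is attained with $\varepsilon^{-4/5-\eta}$ functionals.

**1.4. *Earlier work.*** For direct observation with all the data, the rate $\varepsilon^{4/3}$ belongs to the theory of Korostelev and Tsybakov [13]. A change of behavior at $\alpha=1/2$ is known for one-dimensional change points [10, 15]. Convex edges are estimated from tomographic or blurred data in [9, 11]. None of these works restricts the number of functionals.

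Without noise, recovery from few functionals is the subject of compressed sensing [8], and random projection of a net is a known route to entropy-order accuracy [5]. Noise that is present before the projection is amplified by it, an effect called noise folding [1]. For natural images, [4] observes that good projections move toward low frequencies as the noise grows. In kernel regression, a sketch whose size is the effective number of parameters preserves the minimax rate [17]. By (1.2), a one-pass sketch for edges in Radon data needs the square of that number. We know of no earlier determination of the joint dependence on $\varepsilon$ and $N$ for images with edges, even for $\alpha=0$.

The closest precursor of our stability argument is due to Cohen, Dolbeault, Mula and Somacal [6]. They prove that indicators of half-planes are stably determined by cell averages, and deduce second-order recovery of binary shapes. We need a version that allows unknown gray levels and varying backgrounds, and that discounts the lowest frequencies.

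**1.5. *Contents.*** Section 2 fixes notation and explains the exponents. Section 3 gives the deterministic estimates. Sections 4 and 5 construct the one-pass and two-pass estimators. Section 6 proves the lower bounds, and Section 7 discusses consequences and limitations. The Appendix proves the key estimates of Section 3.

## 2. The information in one coefficient

**2.1. *Notation.*** Constants $c,C$ may change from line to line and have the dependence stated in Section 1.3. We regard $Q_0$ as a subset of the torus $\mathbf T=(\mathbf R/2\pi\mathbf Z)^2$. With $\langle k\rangle=(1+|k|^2)^{1/2}$, put
$$\hat h(\xi)=\frac1{2\pi}\int h(x)e^{-i\xi\cdot x}\,dx,\qquad \|h\|_{(s)}^2=\sum_{k\in\mathbf Z^2}\langle k\rangle^{2s}|\hat h(k)|^2 .$$
Let $P_\Omega$ be the projection on frequencies $|k|\le\Omega$.

For functions supported in $Q_0$, Sobolev norms on $\mathbf T$ and on $\mathbf R^2$ are equivalent. So (1.1) and the Riesz representation theorem give a linear map $v\mapsto v^\sharp$ from $H^\alpha(\mathbf T)$ to $\mathcal H$ with
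$$[Kh,v^\sharp]=\langle h,v\rangle\quad(h\in L^2(Q_0)),\qquad\|v^\sharp\|\le C\|v\|_{(\alpha)}.\tag{2.1}$$
Thus $Y(v^\sharp)$ is an unbiased estimate of $\langle f,v\rangle$. This is the vaguelette construction of [7].

**2.2. *The $2/7$ exponent: heuristic argument.*** The following reasoning is motivation only. A bulge in the edge of length $1/m$ and height $1/m^2$ has a Fourier transform of size $m^{-3}$ on an $m\times m^2$ rectangle. If its orientation is unknown, a data coefficient at frequency $t\in[m,m^2]$ receives on average the energy $m^{-6}(m/t)t^{-2\alpha}$. A suitable alternation of bulges removes the energy at frequencies below $m$.

The most informative coefficients are therefore the $m^2$ or so at frequency about $m$. For Radon data each is worth $m^{-7}$. With $N\le m^2$ of them, a bulge is detectable when $Nm^{-7}\ge\varepsilon^2$. Undetectable bulges along the whole edge cost $m^{-2}=(\varepsilon^2/N)^{2/7}$.

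**2.3. *Calibration.*** Let $\ell_\alpha(t)$ equal $t^{1-2\alpha}$, $\log(2+t)$ or $1$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. For $t\ge1$,
$$\ell_\alpha(t)\asymp\sum_{j\ge0:\ 2^j\le t}2^{j(1-2\alpha)}.\tag{2.2}$$
Both the upper and the lower bound will be expressed through
$$\mathcal I(m,N)=m^{-4-2\alpha}\min\Big\{N/m^2,\ \ell_\alpha\big(\min\{\sqrt N/m,\,m\}\big)\Big\}.$$
For $m\ge1$, the outer minimum is comparable to its first entry when $N\le m^2$ and to its second when $N\ge m^2$. Define $\mu$ by
$$\mu^{-2}=(\varepsilon^2/N)^{1/(3+\alpha)}+s_\alpha(\varepsilon,N).$$
Then $\mu\ge c$, and
$$\mathcal I(m,N)\ge c\varepsilon^2\quad(m\le\mu),\qquad \mathcal I(m,N)\le C\varepsilon^2\quad(m\ge\mu).\tag{2.3}$$

Indeed, $\mathcal I$ is a minimum of two or three decreasing functions of $m$, each of which changes by a bounded factor when $m$ doubles. The terms of $\mu^{-2}$ are, up to constants, the values of $m^{-2}$ at which these functions equal $\varepsilon^2$. This is immediate for the pure powers. For the logarithmic function, let $x=\min\{\sqrt N\varepsilon^{2/5},\varepsilon^{-2/5}\}$, so that $\Lambda\asymp\log(2+x)$. At $m=\varepsilon^{-2/5}\Lambda^{1/5}$ the argument of $\ell_{1/2}$ lies between $x\Lambda^{-1/5}$ and $x\Lambda^{1/5}$. Hence $\ell_{1/2}\asymp\Lambda$ there, as required.

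## 3. Edges at low resolution

**3.1. *Steps.*** Write $D(x,r)$ for an open disc and $D=D(0,1)$. Fix a smooth radial $\varphi\ge0$ of integral one, supported in $D$ and bounded below on $D(0,1/2)$ by a positive constant. Put
$$\varphi_r=r^{-2}\varphi(\cdot/r),\qquad \mathcal Z=\{z\in\tfrac12\mathbf Z^2:|z|\le10\}.$$
A *step* is a function that is constant on each side of some line.

Edges in $\mathcal E$ are uniformly bi-Lipschitz images of the circle. Consequently, for $0<\delta\le C$, the $\delta$-neighborhood of an edge has area at most $C\delta$, and it meets any disc of radius $r$ in area at most $Cr\delta$.

**Lemma 1.** *There is $r_0>0$ such that, for $f\in\mathcal E$, $x\in\mathbf R^2$ and $r\le r_0$, some step $w$ with $|w|\le2A$ satisfies $\int_{D(x,11r)}|f-w|\le Cr^3$.*

*Proof.* Replacing $f_1,f_2$ by their values at $x$ costs $Cr^3$. If the edge misses the disc, we are done. Otherwise let $x_0$ be a point of the edge in the disc. Near $x_0$ we have $B=\{F\le0\}$, where $F(y)=|y-b|-\rho(\arg(y-b))$. This function has a uniformly Lipschitz gradient there, and $|\nabla F|\ge1$. Within the disc, $B$ therefore differs from $\{y:\nabla F(x_0)\cdot(y-x_0)\le0\}$ only in a strip of width $Cr^2$. □

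The next lemma shows that a difference of two steps cannot hide from local averages, however close the two lines are.

**Lemma 2.** *Let $w$ be a difference of two steps, and put $M=\max_{z\in\mathcal Z}|\varphi*w(z)|$. Then:*

(a) $\int_D|w|\le CM$;

(b) *if $w$ is itself a step, $|w|\le M$ almost everywhere on $D$;*

(c) $\int_D|w-\varphi*w|\le C\|\nabla^2\varphi*w\|_{L^2(D(0,10))}$.

*Proof.* Write the lines as $\{l_i=0\}$, where $l_i(x)=\nu_i\cdot x-c_i$, $|\nu_i|=1$ and $\nu_1\cdot\nu_2\ge0$. The function $w$ is constant on each of the regions $V_{++},V_{--},V_{+-},V_{-+}$ given by the signs of $(l_1,l_2)$. Let $\nu=(\nu_1+\nu_2)/|\nu_1+\nu_2|$, so that $\nu\cdot\nu_i\ge2^{-1/2}$.

Suppose $x\in V_{++}\cap D(0,13/2)$. Then $D(x+3\nu,2)\subset V_{++}$, so $D(z,1)\subset V_{++}$ for some $z\in\mathcal Z$. The value of $w$ on $V_{++}$ is then $\varphi*w(z)$. The same argument applies to $V_{--}$, and so
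$$|w|\le M\quad\text{on }(V_{++}\cup V_{--})\cap D(0,13/2).\tag{3.1}$$
Taking $l_1=l_2$ proves (b).

Now suppose $V=V_{+-}$ meets $D$. Choose a unit vector $\tau\perp\nu$ with $\tau\cdot\nu_1=-\tau\cdot\nu_2\ge0$. Then $V+4\tau\subset V$. The function $l_1-l_2$ is a nondecreasing function of $\tau\cdot x$, and it is positive somewhere in $D$. So $V_{-+}$ misses the half-plane $\{\tau\cdot x\ge1\}$.

Cover $D+4\tau$ by a bounded number of discs $D(z,1/2)$ with $z\in\mathcal Z$ and $|z-4\tau|\le3/2$. One of them meets $V$ in area at least $c|V\cap D|$, and for its center $\varphi*\mathbb 1_V(z)\ge c|V\cap D|$. The disc $D(z,1)$ lies in $D(0,13/2)$ and misses $V_{-+}$. If $w_V$ is the value of $w$ on $V$, (3.1) gives
$$|w_V|\,\varphi*\mathbb 1_V(z)\le2M.$$
Hence $\int_{V\cap D}|w|\le CM$. The region $V_{-+}$ is treated symmetrically, and (a) follows.

For (c), note that two strips of width 4 cannot cover $D(0,6)$. So $w$ equals a constant $w_0$ on some $D(y,2)$ with $|y|\le6$. The function $u=\varphi*w-w_0$ vanishes on $D(y,1)$. Two applications of Poincaré's inequality and the embedding $H^2\subset L^\infty$ give
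$$\sup_{D(0,10)}|u|\le C\|\nabla^2u\|_{L^2(D(0,10))}.$$
Finally, $w-\varphi*w=(w-w_0)-u$, and (a) applies to $w-w_0$. □

**3.2. *The key estimates.*** Define the seminorm
$$S_\Omega(h)=\Omega^{-5/2}\|\Delta P_\Omega h\|_2 .$$

**Theorem 1.** (i) *Stability. If $f,g\in\mathcal E$, $h=f-g$ and $\Omega\ge1$, then*
$$\|h\|_2^2\le C\big(\|P_\Omega h\|_2^2+S_\Omega(h)+\Omega^{-2}\big).\tag{3.2}$$

(ii) *Nets. For each real $n\ge1$ there is $\mathcal E_n\subset\mathcal E$ with $\log\#\mathcal E_n\le C_1n$ and the following property. Every $f\in\mathcal E$ has an approximant $f^{(n)}\in\mathcal E_n$ such that, for all $\Omega\ge1$,*
$$\|f-f^{(n)}\|_2\le\frac Cn,\qquad S_\Omega(f-f^{(n)})\le C\Big(\frac1{n^2}+\frac1{n\Omega}+\Omega^{-5/2}\Big).\tag{3.3}$$

The proof is in the Appendix. Linear truncation at frequency $\Omega$ leaves a squared error of order $\Omega^{-1}$, whereas (3.2) shows that the same coefficients determine the image to squared error $\Omega^{-2}$. The Laplacian in $S_\Omega$ suppresses the smooth parts of the image. This is what allows a net with only $e^{Cn}$ points in (3.3).

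## 4. Main result: one pass

**4.1. *Least squares after projection.*** We use standard Gaussian bounds; see [16]. If $\Phi$ is an $N\times d$ matrix with independent $N(0,1/N)$ entries, then $E\|\Phi\|\le1+\sqrt{d/N}$ and
$$P\{|\Phi x|>(1+s)|x|\}\le e^{-Ns^2/2},\qquad s>0.$$
The Chernoff bound gives
$$P\{\chi_n^2\le tn\}\le(te^{1-t})^{n/2},\qquad0<t<1.\tag{4.1}$$
Finally, $L$ centered Gaussian variables of variance at most $\sigma^2$ have expected maximal square at most $C\sigma^2\log(2L)$.

**Lemma 3.** *There is a constant $C_0$ with the following property. Let $m\ge1$, $N\ge C_0m$ and $d\le CmN$. Let $v_1,\dots,v_d$ be real functions with $\|\sum a_iv_i\|_{(\alpha)}\le\kappa|a|$ for all $a\in\mathbf R^d$, and put $Th=(\langle h,v_i\rangle)_i$. Suppose that*
$$|T(f-f^{(n)})|\le C\big((mn)^{-1}+m^{-5/2}\big),\qquad f\in\mathcal E,\ n\ge m.\tag{4.2}$$
*Then a nonrandomized one-pass procedure of size $N$, with values in $\mathcal E_m$, satisfies*
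$$\sup_{f\in\mathcal E}E|T(\hat f-f)|^2\le C\big(m^{-4}+m\varepsilon^2\kappa^2(1+d/N)\big).$$

*Proof.* We first fix a matrix $\Phi$ with at most $N$ rows such that:

1. $\|\Phi\|\le4(1+\sqrt{d/N})$;
2. $|\Phi T(g-g')|\ge\frac12|T(g-g')|$ for $g,g'\in\mathcal E_m$;
3. $|\Phi T(g-g')|\le(1+2^{i/2})|T(g-g')|$ for $i\ge0$, $g\in\mathcal E_{2^im}$ and $g'\in\mathcal E_{2^{i+1}m}$.

If $d\le N$, take the identity. Otherwise, a Gaussian matrix violates these conditions with probabilities at most
$$\tfrac14,\qquad e^{2C_1m-N/4},\qquad\sum_{i\ge0}e^{2^i(3C_1m-N/2)},$$
respectively. The total is less than one if $C_0$ is large, so a suitable $\Phi$ exists.

Choose $i_1$ with $m\le2^{i_1}<2m$ and telescope along the approximants $f^{(2^im)}$. Since $\|\Phi\|\le C\sqrt m$, condition 3 and (4.2) give, for every $f\in\mathcal E$,
$$|\Phi T(f-f^{(m)})|\le C\sum_{i<i_1}2^{i/2}\big(2^{-i}m^{-2}+m^{-5/2}\big)+C\sqrt m\,m^{-5/2}\le Cm^{-2}.\tag{4.3}$$

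By (2.1), the vector $y=(Y(v_i^\sharp))_i$ equals $Tf+\zeta$, where $\zeta$ is centered Gaussian with covariance at most $C\varepsilon^2\kappa^2$ times the identity. The vector $\Phi y$ consists of at most $N$ linear functionals of $Y$. Let $\hat f$ minimize $|\Phi y-\Phi Tg|$ over $g\in\mathcal E_m$. Comparison with $g=f^{(m)}$ yields
$$|\Phi T(\hat f-f^{(m)})|\le2|\Phi T(f-f^{(m)})|+2\max_{g}|a_g\cdot\Phi\zeta|,$$
where $a_g$ runs over the unit vectors in the directions $\Phi T(g-f^{(m)})$, $g\in\mathcal E_m$. The maximum has second moment at most $Cm\varepsilon^2\kappa^2\|\Phi\|^2$. The lemma now follows from (4.3), condition 2, and (4.2) with $n=m$. □

**4.2. *Definition of the estimator.*** Fix $m$ with $1\le m\le N/C_0$, and put $\Omega_j=2^jm$. Let $\vartheta$ equal $1$, $1/2$ or $0$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. If $N<9m^2$, set $J=0$. Otherwise let $J$ be the largest integer with $9\Omega_J^2\le N$ and $2^J\le m^\vartheta$. Put $\Gamma=\sum_{j=0}^J\Omega_j^{1-2\alpha}$. By (2.2),
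$$\mathcal I(m,N)\asymp m^{-5}\,\Gamma\min\{1,N/m^2\},\qquad\Gamma\,\Omega_J^{2\alpha}\le Cm^2.\tag{4.4}$$
For the second relation, the left side is of order $\Omega_J$, $(J+1)2^Jm$ and $m$ in the three cases.

Define
$$\|h\|_*^2=m^{-2}\|P_{\Omega_J}h\|_2^2+\Gamma^{-1}\sum_{j=0}^J\Omega_j^{1-2\alpha}S_{\Omega_j}(h)^2=\sum_{|k|\le\Omega_J}\gamma_k^2|\hat h(k)|^2,$$
where
$$\gamma_k^2=m^{-2}+\Gamma^{-1}|k|^4\sum_{0\le j\le J:\ \Omega_j\ge|k|}\Omega_j^{-4-2\alpha}.$$
Let $(e_k)$ be the real orthonormal trigonometric basis. We apply Lemma 3 to the functions $v_k=\gamma_ke_k$, $|k|\le\Omega_J$, so that $|Th|=\|h\|_*$.

When $N\ge9m^2$, the procedure keeps the lowest Fourier coefficients. For smaller $N$, it keeps $N$ fixed linear combinations of them.

**4.3. *Analysis of the estimator.*** We check the hypotheses of Lemma 3. The dimension satisfies $d\le9\Omega_J^2\le\max\{N,9m^2\}$. Condition (4.2) follows from (3.3), because every $\Omega_j\ge m$. Summing a geometric series and using (4.4),
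$$\gamma_k^2\langle k\rangle^{2\alpha}\le C\big(m^{-2}\Omega_J^{2\alpha}+\Gamma^{-1}\big)\le C/\Gamma,$$
so we may take $\kappa^2=C/\Gamma$. Lemma 3 and (4.4) give
$$E\|\hat f-f\|_*^2\le Cm^{-4}\big(1+\varepsilon^2/\mathcal I(m,N)\big).$$

Let $h=\hat f-f$. A weighted average is at least its smallest term, so $S_{\Omega_j}(h)\le\|h\|_*$ for some $j\le J$. Inequality (3.2) at this frequency gives
$$\|h\|_2^2\le C\big(m^2\|h\|_*^2+\|h\|_*+m^{-2}\big)\le C\big(m^2\|h\|_*^2+m^{-2}\big).$$
Therefore
$$\sup_{f\in\mathcal E}E\|\hat f-f\|_2^2\le Cm^{-2}\big(1+\varepsilon^2/\mathcal I(m,N)\big).$$
Take $m=\min\{\mu,N/C_0\}$ and use (2.3). If this $m$ is less than one, use $\hat f=0$. The case $N=\infty$ follows by letting $N$ grow. We have proved the upper half of (1.2).

**Theorem 2.** *Under (1.1), for $0<\varepsilon\le1$ and $1\le N\le\infty$,*
$$\mathcal M_1(\varepsilon,N)\le C\big(N^{-2}+(\varepsilon^2/N)^{1/(3+\alpha)}+s_\alpha(\varepsilon,N)\big).$$
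*The bound is attained with nonrandom functionals.*

## 5. A second pass

We now locate the edge roughly in a first pass and take local averages along it in a second. Previewing and then refining is a familiar idea in active learning [3]. Here, however, the second pass brings no fresh observations, so its noise is correlated with the choice of where to look.

**Theorem 3.** *Under (1.1), $\mathcal M_2(\varepsilon,N)\le C(N^{-2}+\varepsilon^{2/(2+\alpha)})$.*

*Proof.* Let $r=1/m$ be less than a small constant, and suppose $\varepsilon^2\le r^{4+2\alpha}$. We attain risk $Cr^2$ with at most $Cm$ functionals. The theorem follows on taking $m=\min\{cN,\varepsilon^{-1/(2+\alpha)}\}$, with $\hat f=0$ if this $m$ is too small.

For $z\in\frac r2\mathbf Z^2\cap[-1,2]^2$ write $a_z(h)=\varphi_r*h(z)$. The functions $\varphi_r(z-\cdot)$ have bounded overlap, so
$$\sum_za_z(h)^2\le Cr^{-2}\|h\|_2^2,\qquad\Big\|\sum_zt_z\varphi_r(z-\cdot)\Big\|_{(\alpha)}^2\le Cr^{-2-2\alpha}|t|^2.\tag{5.1}$$
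The second bound follows by differentiation for integer $\alpha$, and by interpolation in general.

*First pass.* Apply Lemma 3 with $v_z=r^2\varphi_r(z-\cdot)$ and $\lceil C_0m\rceil$ functionals. Here $d\le Cm^2$ and $\kappa^2=Cr^{2-2\alpha}$, and (4.2) follows from (5.1) and (3.3). We obtain $g\in\mathcal E_m$ with $E|T(f-g)|^2\le Cm^{-4}$, that is,
$$E\sum_za_z(f-g)^2\le C.\tag{5.2}$$

Cover $Q_0$ by the squares $Q_x$ of side $r$ centered at points $x\in r\mathbf Z^2$. Call $x$ *marked* if $D(x,11r)$ meets the edge of $g$. There are at most $Cm$ marked points.

On unmarked squares put $\hat f=g$. Let $h=f-g$ and $M_x=\max_{z\in x+r\mathcal Z}|a_z(h)|$. There are two cases.

- The edge of $f$ meets $D(x,11r)$. This occurs for at most $Cm$ squares. Since $g$ is smooth on the disc, $h$ is within $Cr^3$ of a bounded step in $L^1(D(x,11r))$. Lemma 2(b) gives $\int_{Q_x}h^2\le C(r^2M_x^2+r^3)$.
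- The edge of $f$ misses $D(x,11r)$. Then $h$ is uniformly within $Cr^2$ of an affine function on the disc. Convolution with $\varphi_r$ preserves affine functions, and the corners of $Q_x$ belong to $x+r\mathcal Z$. So $\int_{Q_x}h^2\le C(r^2M_x^2+r^6)$.

By (5.2), the unmarked squares contribute at most $Cr^2$ to the risk.

*Second pass.* Let $Z(g)$ be the union of the sets $x+r\mathcal Z$ over marked $x$. It has at most $Cm$ points. For each $z\in Z(g)$ read
$$y_z=Y(\varphi_r(z-\cdot)^\sharp)=a_z(f)+\zeta_z .$$
On a marked square let $\hat f$ be a step $\hat w$, bounded by $2A$, that minimizes $\max_{z\in x+r\mathcal Z}|a_z(\hat w)-y_z|$ to within $r$. It can be chosen measurably from a countable dense family.

Let $w$ be the step given by Lemma 1. Comparison with $w$ shows that
$$\max_{z\in x+r\mathcal Z}|a_z(\hat w-w)|\le2\max_{z\in x+r\mathcal Z}|\zeta_z|+Cr .$$
By Lemma 2(a) and boundedness,
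$$\int_{Q_x}(\hat w-f)^2\le Cr^2\Big(r+\max_{z\in x+r\mathcal Z}|\zeta_z|\Big).$$
The marked squares therefore contribute at most $Cr^2\big(1+\sum_{z\in Z(g)}|\zeta_z|\big)$ to the loss.

The last sum is at most the maximum of $\sum_{z\in Z(g')}\pm\zeta_z$ over all $g'\in\mathcal E_m$ and all choices of signs. These are at most $e^{Cm}$ fixed centered Gaussian variables. By (2.1) and (5.1), each has variance at most $Cm\varepsilon^2r^{-2-2\alpha}\le C/m$. Their expected maximum is thus bounded by a constant. □

## 6. Lower bounds

**Theorem 4.** *Assume (1.1), and let $0<\varepsilon\le1$ and $1\le N\le\infty$. Then*
$$\mathcal M_1(\varepsilon,N)\ge c\big((\varepsilon^2/N)^{1/(3+\alpha)}+s_\alpha(\varepsilon,N)\big),\tag{6.1}$$
*and, for every $p$,*
$$\mathcal M_p(\varepsilon,N)\ge cN^{-2}.\tag{6.2}$$

Together with Theorems 2 and 3 and the trivial bound $\mathcal M_p(\varepsilon,N)\ge\mathcal M(\varepsilon)$, this proves (1.2) and (1.3).

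We start from the hypercube of bulges on a disc used in [2] and change it in two ways. Each coordinate switches between two patterns of bulges whose low frequencies nearly agree. The whole figure is also moved at random, so that no fixed family of functionals can be aligned with it.

**6.1. *Hypercubes.*** Fix an integer $q\ge\max\{1,\alpha\}$ and a smooth nonzero $\beta\ge0$ supported in $(0,1)$. For an integer $m\ge1$ let $\tau=2\pi/(2^qm)$, and define the bulge
$$L=\{te^{i\theta}:\ 0<\theta<\tau,\ \tfrac15<t\le\tfrac15+am^{-2}\beta(\theta/\tau)\},$$
where $a>0$ is a small constant. Let $L_l$ be the rotation of $L$ by the angle $l\tau$. For $0\le l<2^q$ let $\sigma_l$ be the Prouhet–Thue–Morse sign, that is, $-1$ raised to the sum of the binary digits of $l$.

For $\omega\in\{-1,1\}^m$, let $B_\omega$ be the closed disc of radius $1/5$ together with all bulges $L_{2^qi+l}$ for which $\sigma_l=\omega_i$, where $0\le i<m$. Changing one coordinate of $\omega$ changes $\mathbb 1_{B_\omega}$ by plus or minus a rotated copy of
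$$\psi=\sum_{l<2^q}\sigma_l\mathbb 1_{L_l}=\prod_{j=0}^{q-1}(\mathrm{Id}-U^{2^j})\,\mathbb 1_L,\tag{6.3}$$
where $U$ is rotation by $\tau$. Note that $\|\psi\|_2^2\asymp m^{-3}$.

Rotate the figure by a uniform angle, and move its center to an independent uniform point $b$ of $[0.45,0.55]^2$. Let $f_\omega$ be $a$ times the indicator of the moved set. Then
$$f_\omega=\bar f+\frac a2\sum_i\omega_i\psi_i ,$$
where $\bar f$ does not depend on $\omega$. The $\psi_i$ have disjoint supports, and each is distributed as a randomly moved copy of $\psi$.

Fix a smooth $\chi$ supported in the interior of $Q_0$ and equal to one on $[\frac1{10},\frac9{10}]^2$. Taking $f_1=0$ and $f_2=a\chi$ shows that $f_\omega\in\mathcal E$ for all $m$, provided $a$ is small.

**6.2. *Norm estimates.***

**Lemma 4.** *For every orthogonal projection $\Pi$ on $\mathcal H$ of rank at most $N\le\infty$,*
$$E\|\Pi K\psi_i\|^2\le C\,\mathcal I(m,N).$$

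*Proof.* Let $F(t)$ be the average of $|\hat\psi|^2$ over the circle of radius $t$.

The $q$th derivative of $\theta\mapsto\hat{\mathbb 1}_L(te^{i\theta})$ is at most $C(1+t)^qm^{-3}$. By (6.3), $\hat\psi(te^{i\theta})$ is a $q$-fold difference of this function with increments $O(1/m)$. Hence
$$F(t)\le Cm^{-6}\big((1+t)/m\big)^{2q}.\tag{6.4}$$

Along each of the two curves bounding $L$ we have $|dx_1/d\theta|\le C/m$, and $\theta$ ranges over an interval of length $O(1/m)$. So the measure $\partial_2\mathbb 1_L$ has total variation at most $Cm^{-2}$. It follows that
$$|\hat{\mathbb 1}_L(te^{i\theta})|\le Cm^{-3}\min\Big\{1,\frac m{t|\sin\theta|}\Big\}.$$
Averaging the square over $\theta$ gives
$$F(t)\le Cm^{-5}/t,\qquad t\ge m.\tag{6.5}$$

Put $\lambda_k=\langle k\rangle^{-2\alpha}F(|k|)$. Parseval's identity, averaged over rotations, gives $\sum_kF(|k|)=\|\psi\|_2^2$. Together with (6.4), (6.5) and $q\ge\alpha$, this yields
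$$\lambda_k\le Cm^{-6-2\alpha}\min\{1,(m/|k|)^{1+2\alpha}\},\qquad\sum_{|k|>m^2}\lambda_k\le Cm^{-3-4\alpha}.\tag{6.6}$$

We claim that the sum of the $N$ largest $\lambda_k$ is at most $C\mathcal I(m,N)$.

- For $N\le m^2$, use the uniform bound $\lambda_k\le Cm^{-6-2\alpha}$.
- For $m^2<N\le m^4$, sum the decreasing majorant in (6.6) over $|k|\le C\sqrt N$. The octave $|k|\asymp2^jm$ contributes at most $Cm^{-4-2\alpha}2^{j(1-2\alpha)}$, and (2.2) applies.
- For $N>m^4$, sum in the same way up to $|k|=m^2$ and add the tail in (6.6). The tail bound has the order of the last octave.

Extend $K$ to $H^{-\alpha}(\mathbf T)$ by $\tilde Kh=K(\chi h)$. This operator is bounded, and $\tilde K\psi_i=K\psi_i$. Replacing the law of $b$ by the uniform law on $\mathbf T$ costs a constant factor in an upper bound. Under the latter law, the Fourier coefficients of $\psi_i$ are orthogonal random variables with second moments $F(|k|)$. After complexifying, we obtain
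$$E\|\Pi K\psi_i\|^2\le C\sum_k\lambda_kp_k,\qquad p_k=\Big\|\Pi\tilde K\Big(\frac{\langle k\rangle^\alpha e^{ik\cdot x}}{2\pi}\Big)\Big\|^2 .$$
The functions in parentheses form an orthonormal basis of $H^{-\alpha}(\mathbf T)$. The operator $\Pi\tilde K$ has bounded norm and rank at most $N$, so $p_k\le C$ and $\sum p_k\le CN$. Thus $\sum\lambda_kp_k$ is at most a constant times the sum of the $N$ largest $\lambda_k$. □

*Proof of (6.1).* Take $m=\lceil\mu\rceil\asymp\mu$ and draw $\omega$ uniformly. Condition on the motion and on the randomization of the procedure. Let $\Pi$ project on the span of $u_1,\dots,u_N$.

We apply Assouad's argument. On the support of $\psi_i$, the estimator defines a minimum-distance test of $\omega_i$, and a wrong decision costs at least $a^2\|\psi\|_2^2/4$. Even if the other signs are revealed, this is a test between two Gaussian means at distance $a\|\Pi K\psi_i\|$. With $H$ the standard normal tail function, the conditional Bayes risk is therefore at least
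$$\frac{a^2}4\|\psi\|_2^2\sum_{i=0}^{m-1}H\Big(\frac{a\|\Pi K\psi_i\|}{2\varepsilon}\Big).$$
The motion is independent of $\Pi$. By Lemma 4, (2.3) and Markov's inequality, each argument of $H$ is at most $C$ with probability at least $1/2$. The Bayes risk is thus at least $cm\cdot m^{-3}\asymp\mu^{-2}$. □

**6.3. *Any number of passes.*** *Proof of (6.2).* Let $N<\infty$, and choose an integer $\nu$ with $2N\le n=\nu^2\le CN$. The $n$ functions
$$g_i(x)=a\nu^{-2}\chi(\nu x-i),\qquad i\in\{0,\dots,\nu-1\}^2,$$
have disjoint supports and squared norms of order $n^{-3}$. For $X\in[-1,1]^n$, the function $\sum X_ig_i$ lies in $\mathcal E$. Projecting $\hat f$ on the span of the $g_i$ gives an estimate $\hat X$. It suffices to show $E|\hat X-X|^2\ge cn$ when $X$ is uniform on the cube.

By successive orthonormalization, we may assume that the observations are $[Kf,u_j]+\varepsilon z_j$ with independent standard normal $z_j$. Condition on the $z_j$ and on the randomization. The procedure then evaluates at most $N$ successively chosen linear forms of $X$, without error.

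Suppose first that $X$ is standard Gaussian. Given the observations, $X$ is a standard Gaussian on an affine subspace of dimension at least $n/2$. By (4.1), for small $\eta>0$,
$$P\{|\hat X-X|^2\le\eta n\}\le(2e\eta)^{n/4}.$$
The uniform density on the cube is at most $3^n$ times the Gaussian density. Under the uniform law, the same event therefore has probability at most $3^n(2e\eta)^{n/4}$. This is at most $1/2$ for a small absolute $\eta$. □

**6.4. *Estimators with a fixed span.*** For completeness we verify the first line of the table in Section 1.3; compare [6, Proposition 4.4]. Let $\Pi$ project on an $N$-dimensional subspace of $L^2(\mathbf R^2)$. Lemma 4 with $K$ the identity gives
$$E\|\Pi\psi_i\|_2^2\le Cm^{-5}\sqrt N\le\tfrac12\|\psi\|_2^2$$
for $m=\lceil C'N^{1/4}\rceil$ with $C'$ large. Averaging over $\omega$ shows that $E\|f_\omega-\Pi f_\omega\|_2^2\ge cN^{-1/2}$. So risk $O(\varepsilon^{4/5})$ requires $N\ge c\varepsilon^{-8/5}$.

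Conversely, $\|f(\cdot+t)-f\|_2^2\le C|t|$ on $\mathcal E$, which implies $\|f-P_\Omega f\|_2^2\le C/\Omega$. Applying $P_\Omega$ with $\Omega=\varepsilon^{-4/5}$ to the estimator of Theorem 2 gives the matching upper bound.

## 7. Discussion

**7.1. *Deconvolution.*** Solving (1.2) and (1.3) for $N$ gives the cost of retaining the full-data rate.

**Corollary 1.** *Assume (1.1), and let $N=N(\varepsilon)$ with $\varepsilon\to0$. Then $\mathcal M_1(\varepsilon,N)=O(\mathcal M(\varepsilon))$ if and only if, for some $c>0$ and all small $\varepsilon$,*
$$N\ge\begin{cases}c\,\mathcal M(\varepsilon)^{-2},&\alpha<1/2,\\ \varepsilon^{-4/5-c},&\alpha=1/2,\\ c\,\mathcal M(\varepsilon)^{-1},&\alpha>1/2.\end{cases}$$
*For $\alpha>1/2$ and $p\ge2$, $\mathcal M_p(\varepsilon,N)=O(\mathcal M(\varepsilon))$ if and only if $N\ge c\,\mathcal M(\varepsilon)^{-1/2}$.*

For $\alpha<1/2$, a one-pass summary must therefore be as long as a linear representation of the image, and no order of compression is free. For $\alpha>1/2$, the square root of that length suffices. The Radon transform lies exactly at the transition, because each octave between $m$ and $m^2$ then carries the same information about a bulge.

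Formula (1.2) also shows that the exponent $4/(3+4\alpha)$, anticipated for curvelet deconvolution in Section 9.1 of [2], is the minimax exponent precisely when $\alpha\le1/2$.

**7.2. *Limitations and open questions.*** Our procedures use the values of $A$ and $\varepsilon$, and they search a net of exponential size. We do not know whether (1.2) can be attained throughout its range in polynomial time.

The proof uses the assumption that each image has a single edge. Lemma 2(a) fails for three lines, since two adjacent thin strips of opposite sign nearly cancel under averaging.

For several passes, the bounds in (1.3) match when $\alpha>1/2$, and for every $\alpha$ when $N\le C\varepsilon^{-1/(2+\alpha)}$. They leave open the range of larger $N$ when $\alpha\le1/2$. For Radon data the remaining gap is at most a factor $(\log\varepsilon^{-1})^{2/5}$.

## Appendix: Proof of Theorem 1

**A.1. Stability.** Let $r\le r_0$, where we may assume $r_0\le1/20$. Put
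$$v=h-\varphi_r*h,\qquad G=r^2\nabla^2\varphi_r*h,\qquad\bar v(x)=r^{-2}\int_{D(x,r)}|v| .$$
Let $\mathcal T$ be the set of points within $11r$ of the edge of $f$ or of $g$. Then $|\mathcal T|\le Cr$. The functions $v$, $\bar v$ and $G$ are bounded by $C$, and by Taylor's formula they are $O(r^2)$ off $\mathcal T$. In particular,
$$\|G\|_2\le Cr^{1/2}.\tag{A.1}$$

*Local comparison with steps.* For $x\in\mathcal T$, Lemma 1 provides a difference of steps $w$ with $\int_{D(x,11r)}|h-w|\le Cr^3$. On $D(x,10r)$, both $\varphi_r*(h-w)$ and $r^2\nabla^2\varphi_r*(h-w)$ are then $O(r)$. The rescaled form of Lemma 2(c) gives
$$\bar v(x)\le C\Big(r^{-2}\int_{D(x,10r)}|G|^2\Big)^{1/2}+Cr .$$
Square, integrate over $\mathcal T$, and add the contribution from outside $\mathcal T$. This gives
$$\|\bar v\|_2\le C\big(\|G\|_2+r^{3/2}\big).\tag{A.2}$$

Let $\mathcal T'$ be the $r$-neighborhood of $\mathcal T$. Since $v$ is bounded, Fubini's theorem and the Cauchy–Schwarz inequality yield
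$$\|v\|_2^2\le C\int_{\mathcal T}|v|+Cr^4\le C\int_{\mathcal T'}\bar v+Cr^4\le C\big(r^{1/2}\|G\|_2+r^2\big).\tag{A.3}$$

*Removal of high frequencies.* Substituting $h=v+\varphi_r*h$ in the definition of $G$ gives
$$r\nabla G=(r^3\nabla^3\varphi_r)*v+(r\nabla\varphi_r)*G .$$
The first term is pointwise at most $C\bar v$. The second has norm at most $C\|G\|_2$. By (A.2), there is $C_2\ge1$ with
$$r\|\nabla G\|_2\le C_2\big(\|G\|_2+r^{3/2}\big).$$

Now choose $r=2C_2/\Omega$. If this exceeds $r_0$, then $\Omega$ is bounded and (3.2) is trivial. Otherwise,
$$\|G-P_\Omega G\|_2\le\Omega^{-1}\|\nabla G\|_2\le\tfrac12\big(\|G\|_2+r^{3/2}\big).$$
Since $\|P_\Omega G\|_2\le r^2\|\Delta P_\Omega h\|_2$, it follows that
$$\|G\|_2\le2r^2\|\Delta P_\Omega h\|_2+r^{3/2}.\tag{A.4}$$

*Conclusion.* Split $\varphi_r*h$ at frequency $\Omega$ and use (A.1):
$$\|\varphi_r*h\|_2^2\le\|P_\Omega h\|_2^2+(r\Omega)^{-4}\|G\|_2^2\le\|P_\Omega h\|_2^2+Cr^{1/2}\|G\|_2 .$$
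Together with (A.3), this gives
$$\|h\|_2^2\le C\big(\|P_\Omega h\|_2^2+r^{1/2}\|G\|_2+r^2\big).$$
Substituting (A.4) proves (3.2).

**A.2. Nets.** By [12], a bounded set of functions of $d$ variables on a cube, with uniformly Lipschitz first derivatives, has $\delta$-entropy $O(\delta^{-d/2})$ in the supremum norm. We can therefore partition the admissible quadruples $(f_1,f_2,b,\rho)$ into at most $e^{C_1n}$ classes so that, within a class, $f_1$ and $f_2$ vary by at most $1/n$, while $b$ and $\rho$ vary by at most $n^{-2}$. Choose one member of each class to form $\mathcal E_n$.

If $f^{(n)}=g_1+g_2\mathbb 1_{B'}$ represents the class of $f$, then $f-f^{(n)}=h_1+h_2$, where
$$h_1=(f_1-g_1)+(f_2-g_2)\mathbb 1_B,\qquad h_2=g_2(\mathbb 1_B-\mathbb 1_{B'}).$$
Here $|h_1|\le2/n$. The function $h_2$ is bounded and supported within distance $2n^{-2}$ of $\partial B$. This gives the first bound in (3.3).

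For the second, take $r=1/\Omega$. The Fourier multiplier of convolution with $\varphi_r$ is at least $\cos1>1/2$ for $|k|\le\Omega$. Hence $\|\Delta P_\Omega h_i\|_2\le2\|\Delta\varphi_r*h_i\|_2$.

The function $\Delta\varphi_r*h_1$ is bounded by $C$ at distance more than $r$ from $\partial B$, and by $Cr^{-2}/n$ elsewhere. So
$$\|\Delta\varphi_r*h_1\|_2\le C\big(1+r^{-3/2}/n\big).$$
The support of $h_2$ has area at most $Cn^{-2}$, and meets each disc of radius $r$ in area at most $Crn^{-2}$. So $\Delta\varphi_r*h_2$ has $L^1$ norm at most $Cr^{-2}n^{-2}$ and supremum norm at most $Cr^{-3}n^{-2}$. Hence
$$\|\Delta\varphi_r*h_2\|_2\le Cr^{-5/2}n^{-2}.$$
Adding the two estimates and multiplying by $\Omega^{-5/2}=r^{5/2}$ completes the proof. □
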